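# Cluster DAGs Are Identifiable under Latent Confounding When Clusters Measure Their Own Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters seeks the causal relationships between groups of variables. Under latent confounding, constraint-based methods return an equivalence class in which non-adjacent clusters may be joined and large clusters leave edges unoriented. We show that large clusters can instead make the whole graph identifiable. If each cluster is a proxy for the variables that act on it and satisfies a rigidity condition, the observational distribution determines every directed and every bidirected edge between clusters. The theorem is nonparametric and does not assume faithfulness. It allows any pattern of confounding, cycles between clusters, and an unknown injective transformation of each cluster. For categorical and linear Gaussian models, a simple graphical condition gives identifiability for almost all parameters. We also give a polynomial-time algorithm for the Gaussian case, and identify causal effects that do-calculus cannot identify from the cluster graph.

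## 1 Introduction

A cluster DAG (C-DAG) records which groups of variables cause one another and which share a latent confounder, leaving the structure within groups unspecified [1]. Anand et al. developed constraint-based discovery for C-DAGs, first without confounding [2] and then with it [3]. Their algorithm for the confounded case, LC-CLOC, is an analogue of FCI [25]. It joins non-adjacent clusters that are connected by an inducing path, and it orients nothing unless some cluster is a single variable. It also requires an acyclic cluster graph and may perform exponentially many tests.

Independences between groups are known to carry limited causal information [19], and faithfulness need not pass from variables to groups [23]. Other approaches use variable-level ancestral graphs [14], exclude confounding [10, 22], or impose a pairwise interaction model [18]. Three lines of work are closest to ours:

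- Bottleneck models [5] let clusters interact through low-dimensional summaries, but take the graph as known.
- Hidden compact representations [7] use a bottleneck to orient one unconfounded pair of discrete variables.
- Rank constraints [20] recover equivalence classes of linear latent-variable models [9], and of discrete networks with one global confounder [15].

To our knowledge, no earlier result identifies the C-DAG itself, nonparametrically, under an arbitrary pattern of confounding.

**Example 1.** Take three clusters of four variables, each with a complete internal DAG. Let a latent $L$ be a parent of all twelve variables, and let the last variable $Z$ of $\mathbf C_1$ be a parent of every variable of $\mathbf C_2$. No two observed variables are d-separated by observed variables, so FCI and LC-CLOC return complete unoriented graphs. Even given the true C-DAG, do-calculus cannot identify $P(\mathbf c_2\mid do(\mathbf c_1))$. Our results determine both the C-DAG and this effect, for almost every binary or linear Gaussian parametrization.

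The reason is that a cluster with enough internal variables measures whatever acts on it. We express this with completeness and bridge conditions of the kind used in proximal inference [8, 12, 16], although no proxies are designated in advance. To find directions we use Bahadur's σ-algebra of minimum-variance unbiased estimators [4].

**Summary of Contributions.**

1. Section 2 defines self-proxying and rigid models and verifies the conditions in four families (Theorem 2.5).
2. Section 3 shows that the distribution determines the entire C-DAG (Theorem 3.3). This is the main result.
3. Section 4 recovers the C-DAG of a linear Gaussian model from polynomially many ranks, with no bound on degrees (Theorem 4.1).
4. Section 5 identifies interventional distributions without prior knowledge of the graph (Theorem 5.2).

All proofs are in Appendix B.

### 1.1 Preliminaries

**Models.** A *model* is a DAG over observed variables $\mathbf V$ and latent root variables, with a strictly positive conditional density for each variable given its parents. Each variable ranges over $\mathbb R$ or over a finite set with at least two elements. The law of $\mathbf V$ is $P$. Linear Gaussian models are centered.

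**Notation.** The clusters $\mathbf C_1,\dots,\mathbf C_n$ partition $\mathbf V$. For a set $S$ of indices, $\mathbf C_S=\bigcup_{i\in S}\mathbf C_i$ and $\mathbf C_{-S}=\bigcup_{i\notin S}\mathbf C_i$. We abbreviate these to $\mathbf C_{-i}$ and $\mathbf C_{-ij}$, and treat other indexed sets likewise. A *statistic* of a set of variables is an integrable function of it. Random variables and events are compared up to null sets.

**C-DAGs [1].** For $i\ne j$, the C-DAG has $\mathbf C_i\to\mathbf C_j$ if a variable of $\mathbf C_i$ has a child in $\mathbf C_j$. It has $\mathbf C_i\leftrightarrow\mathbf C_j$ if a latent variable has children in both clusters. A pair with both edges is a *bow*. The partition is *admissible* if this graph has no directed cycle. We keep the name C-DAG in either case, and assume admissibility only in Section 5.

## 2 Self-Proxying Clusters: Completeness and Rigidity

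**Definition 2.1 (Boundary).** A variable is *crossing* if it is observed and has a child outside its cluster, or latent and has children in at least two clusters. For the cluster $\mathbf C_i$:

- the *outputs* $\mathbf O_i$ are the crossing variables in $\mathbf C_i$;
- the *interior* is $\mathbf Y_i=\mathbf C_i\setminus\mathbf O_i$;
- the *inputs* $\mathbf A_i$ are the crossing variables outside $\mathbf C_i$ with a child in $\mathbf C_i$;
- the *boundary* is $\mathbf B_i=\mathbf A_i\cup\mathbf O_i$.

We write $\mathbf W$ for all crossing variables, $\mathbf O$ for the observed ones and $\mathbf L$ for the latent ones. Every crossing variable lies in at least two boundaries. None of these sets is known to the analyst.

Integrating out the other latents gives the joint density

$$p(\mathbf l)\prod_i f_i(\mathbf c_i\mid\mathbf a_i),\qquad f_i(\mathbf c_i\mid\mathbf a_i)=q_i(\mathbf o_i\mid\mathbf a_i)\,t_i(\mathbf y_i\mid\mathbf b_i).\tag{1}$$

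Here $f_i$ is the density of $\mathbf C_i$ under $do(\mathbf a_i)$, and $q_i$ and $t_i$ are its marginal and conditional. For a statistic $g$ of $\mathbf C_i$, put $\bar g=E[g\mid\mathbf B_i]$.

**Definition 2.2 (Self-proxying model).** A cluster $\mathbf C_i$ is *complete* if the only statistic $\varphi$ of $\mathbf B_i$ with $E[\varphi\mid\mathbf C_i]=0$ is zero. A model is *self-proxying* if:

1. every cluster is complete;
2. every crossing variable $W$ has a non-constant statistic $\psi_W(W)$ such that each cluster with $W$ in its boundary has a statistic $g$ with $\bar g=\psi_W$.

We call such a $g$ a *bridge* for $W$. When the crossing variables are finite-valued, condition 2 follows from condition 1 (Lemma B.4).

**Definition 2.3 (Rigidity).** A statistic $g$ of $\mathbf C_i$ is *null* if $\bar g=0$. An event $F\in\sigma(\mathbf C_i)$ is *stable* if $1_Fg$ is null for every null $g$. Let $\mathcal U_i$ be the family of stable events. The model is *rigid* if $\mathcal U_i=\sigma(\mathbf O_i)$ for all $i$. It is *coordinate-rigid* if, for all $i$, no variable of $\mathbf Y_i$ is $\mathcal U_i$-measurable.

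The family $\mathcal U_i$ is closed under complements, finite intersections and monotone limits, so it is a σ-algebra [4]. It always contains $\sigma(\mathbf O_i)$. Rigidity implies coordinate rigidity, because densities are positive.

**Definition 2.4 (Thick cluster).** A cluster is *thick* if one can choose distinct interior children $Y_W$ of its inputs $W$ so that each $Y_W$ has an interior parent $S_W$ that is not among the chosen children. The parents $S_W$ may coincide.

Thickness permits any further edges and latents inside the cluster. A cluster with $k$ inputs can be thick with only $k+1$ interior variables. Large random clusters are thick with high probability (Appendix A).

For a linear Gaussian model, write $E[\mathbf Y_i\mid\mathbf B_i]=M_i\mathbf A_i+D_i\mathbf O_i$ and $\Psi_i=\operatorname{Cov}(\mathbf Y_i\mid\mathbf B_i)$. We will use the condition

> **(G)** For every $i$, $M_i$ has full column rank, and no column of $\Psi_i$ lies in the column space of $M_i$.

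**Theorem 2.5 (Four families).**

**(a) Discrete boundaries.** Suppose the crossing variables are finite-valued and the interiors are real-valued. Suppose that for each $i$ and $\mathbf o$, the densities $t_i(\cdot\mid\mathbf a,\mathbf o)$ are real-analytic and linearly independent. Then the model is self-proxying and rigid.

**(b) Polynomial mechanisms.** Suppose the crossing variables are real with all moments finite, and $\mathbf Y_i\mid\mathbf B_i\sim N(m_i(\mathbf B_i),\Psi_i)$. Suppose $m_i$ is polynomial and $R_i(m_i(\mathbf a,\mathbf o),\mathbf o)=\mathbf a$ for a polynomial map $R_i$. Then the model is self-proxying. It is rigid if, for each $i$ and almost every $\mathbf o$, the image of $m_i(\cdot,\mathbf o)$ is not a union of parallel lines.

**(c) Categorical models.** Suppose all variables are finite-valued, all clusters are thick, and each $Y_W$ has at least as many states as $W$. Then almost every choice of conditional probability tables is self-proxying and rigid.

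**(d) Linear Gaussian models.** Condition (G) implies that the model is self-proxying and coordinate-rigid. If all clusters are thick, (G) holds for almost every choice of coefficients and noise variances.

Part (a) covers conditionally Gaussian interiors whose laws differ across input values, since distinct Gaussian densities are linearly independent [24]. Part (b) covers every polynomial $m_i$ whose components include $\mathbf a$ and $\|\mathbf a\|^2$. Neither part assumes a parametric form for $q_i$ or for the latent distributions.

## 3 Identification of C-DAGs with Latent Confounding

Conditional independence of two clusters asks that no statistic of the first be predicted by the second. We ask this only of statistics that the second cluster can match.

**Definition 3.1 (Link).** The clusters $\mathbf C_i$ and $\mathbf C_j$ are *linked given* $\mathbf R$ if they have statistics $g$ and $h$, respectively, such that

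$$E[g\mid\mathbf R]=E[h\mid\mathbf R]\qquad\text{and}\qquad E[g\mid\mathbf R,\mathbf C_j]\ne E[g\mid\mathbf R].$$

**Theorem 3.2 (Skeleton).** In a self-proxying model, $\mathbf C_i$ and $\mathbf C_j$ are adjacent in the C-DAG if and only if they are linked given $\mathbf C_{-ij}$.

One conditioning set therefore suffices for each pair. Neither colliders nor inducing paths create false adjacencies.

**Theorem 3.3 (The C-DAG).** In a self-proxying model the following hold.

1. A statistic $g$ of $\mathbf C_i$ is null if and only if $E[g\mid\mathbf C_{-i}]=0$.
2. $\mathbf C_i\to\mathbf C_j$ if and only if $E[h\mid\mathbf C_{-j}]$ is a non-constant function of $\mathbf O_i$ for some statistic $h$ of $\mathbf C_j$.
3. $\mathbf C_i\leftrightarrow\mathbf C_j$ if and only if the two clusters are linked given $\mathbf C_{-ij}\cup\mathbf O_i\cup\mathbf O_j$.

Consequently, **any two coordinate-rigid self-proxying models with the same observational distribution have the same C-DAG.**

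The conclusion includes bows and directed cycles. In particular, $P$ determines whether the partition is admissible.

Rigid models need no meaningful coordinates within clusters. An output may be a feature of an image of which only the pixels are recorded.

**Corollary 3.4 (Unknown coordinates).** Suppose each cluster is observed only through an unknown injective Borel map into a Euclidean space. Two self-proxying models that give the same law of the observations have the same skeleton. If both are rigid, they have the same C-DAG.

For finite-valued boundaries, the true graph is also the simplest explanation among models that need not satisfy our conditions. Write $\|\mathbf D\|$ for the number of joint states of $\mathbf D$.

**Corollary 3.5 (Simplest explanation).** Let two models with finite-valued crossing variables generate $P$, and let the first be self-proxying and rigid. Mark the sets of the second with primes. Then $\|\mathbf B_i\|\le\|\mathbf B_i'\|$ for all $i$. If these are all equalities, then $\|\mathbf A_i\|\le\|\mathbf A_i'\|$ for all $i$. If these are all equalities too, the C-DAGs coincide.

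## 4 An Algorithm for Recovering the C-DAG of a Linear Gaussian Model

For a set $S$ of cluster indices and $\mathbf Z\subseteq\mathbf V$, let

$$r(S\mid\mathbf Z)=\operatorname{rank}\operatorname{Cov}(\mathbf C_S,\mathbf C_{-S}\mid\mathbf Z),\qquad r(S)=r(S\mid\emptyset).$$

**Algorithm 1.**

*Input:* the partition and the covariance matrix $\Sigma$ of $\mathbf V$. *Output:* a graph over the clusters.

1. For each $i$, place $V\in\mathbf C_i$ in $\mathbf O_i$ if $r(i\mid V)<r(i)$.
2. For $i\neq j$, draw $\mathbf C_i\to\mathbf C_j$ if $r(j\mid Z)<r(j)$ for some $Z\in\mathbf O_i$.
3. For $i<j$, draw $\mathbf C_i\leftrightarrow\mathbf C_j$ if $r(\{i,j\}\mid\mathbf O)<r(i\mid\mathbf O)+r(j\mid\mathbf O)$.

**Theorem 4.1 (Correctness).** Under (G), Algorithm 1 returns the C-DAG. It computes $O(n|\mathbf V|)$ ranks of submatrices of $\Sigma$.

Let $\gamma$ be the least nonzero singular value of these submatrices. Estimate each rank by counting the sample singular values above $\gamma/2$. Then the output is correct with probability at least $1-\delta$ from $O\big((|\mathbf V|+\log(1/\delta))\|\Sigma\|_{\mathrm{op}}^2/\gamma^2\big)$ independent samples.

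**Example 2.** In Example 1, $r(1)=r(2)=2$ and $r(3)=1$. Conditioning on $Z$ lowers the first two ranks to one, which gives $\mathbf C_1\to\mathbf C_2$. Given $\mathbf O=\{Z\}$, each single cluster and each pair has rank one, which gives the three bidirected edges.

## 5 Identification of Causal Effects

**Definition 5.1 (Resolved cluster).** A cluster $\mathbf C_i$ is *resolved* if each of its latent inputs is also an input of another cluster that is not a child of $\mathbf C_i$.

A cluster that is not the tail of a bow is resolved; compare the linear identification condition of [6]. A resolved cluster can still be the tail of a bow, as $\mathbf C_1$ is in Example 1.

**Theorem 5.2 (Effects).** Consider either of the following classes of models with admissible partitions:

1. coordinate-rigid self-proxying models with finite-valued crossing variables;
2. linear Gaussian models satisfying (G).

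If all clusters indexed by $S$ are resolved in one model of the class, then every model of the class with the same $P$ has the same $P(\mathbf c_{-S}\mid do(\mathbf c_S))$.

The proof constructs this distribution from $P$.

## 6 Conclusions

When clusters measure their own inputs and are rigid, the target of causal discovery can be a single C-DAG, whatever the pattern of confounding. Our conditions replace faithfulness and are not implied by it. They exclude clusters that are too small for their inputs, such as a binary cluster with a continuous confounder. The results use more than conditional independence, so they leave open the completeness conjecture for LC-CLOC. Outside the Gaussian case they concern population distributions, and efficient tests of Definition 3.1 remain to be developed.

## A Extended Discussion

### A.1 Random clusters are thick

Order the $b$ variables of a cluster and include each forward edge independently with probability $\rho$. Choose the outputs, and one child for each input, independently and uniformly, making $k$ choices in all. Two choices coincide with probability at most $k^2/b$.

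A chosen child in position $s$ has at least $s-k$ earlier unchosen variables. It has no parent among them with probability at most $(1-\rho)^{\max(s-k,0)}$, and the average of this bound over $s$ is at most $(k+1/\rho)/b$. The cluster is therefore thick with probability at least $1-(2k^2+k/\rho)/b$.

### A.2 Rigidity cannot be dropped

Take two dependent binary variables with a positive joint law, as singleton clusters. The models $X\to Y$ and $Y\to X$ are both self-proxying and generate this law. In each, the child's only null statistic is zero, so all its events are stable. The same example shows that the parents $S_W$ cannot be omitted from Definition 2.4.

### A.3 Resolvedness cannot be dropped

Consider a Gaussian model satisfying (G), with complete internal DAGs and

$$\mathbf C_1=uL+\varepsilon_1,\qquad\mathbf C_2=\beta Z+vL+\varepsilon_2,\qquad Z\in\mathbf C_1,\quad\operatorname{Var}L=1.$$

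Then $\Sigma_{21}=\beta\operatorname{Cov}(Z,\mathbf C_1)+vu^\top$. Replace $\beta$ by $\beta+sv$ and $u$ by $u-s\operatorname{Cov}(\mathbf C_1,Z)$, and adjust the noise covariances to preserve $\Sigma_{11}$ and $\Sigma_{22}$. For small $s$ they stay positive definite and (G) persists. The distribution and the C-DAG are unchanged, but the effect $\beta$ changes, since (G) forces $v\neq0$.

## B Proofs

### B.1 Proofs of Theorems 3.2 and 3.3

By (1), $\mathbf Y_i$ is independent of $(\mathbf W,\mathbf Y_{-i})$ given $\mathbf B_i$. Hence, for every statistic $g$ of $\mathbf C_i$,

$$E[g\mid\mathbf R]=E[\bar g\mid\mathbf R]\qquad\text{whenever }\mathbf R\subseteq\mathbf W\cup\mathbf Y_{-i}.\tag{2}$$

**Lemma B.1.** Let $\mathbf D,\mathbf D'\subseteq\mathbf V\cup\mathbf L$. A random variable that is both a function of $\mathbf D$ and a function of $\mathbf D'$ is a function of $\mathbf D\cap\mathbf D'$.

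*Proof.* After applying $\arctan$, the variable $\varphi$ is bounded. By positivity, the joint law has the same null sets as a product probability measure. Under that measure, $\varphi=E[\varphi\mid\mathbf D']=E[\varphi\mid\mathbf D\cap\mathbf D']$. ∎

The next lemma is a conditional form of the completeness of product families [13].

**Lemma B.2.** Suppose all clusters are complete.

1. Let $\varphi$ be a statistic of $\mathbf W\cup\mathbf Y_{-k}$ and let $\mathbf R\subseteq\mathbf W\cup\mathbf Y_{-k}$. If $E[\varphi\mid\mathbf C_k,\mathbf R]=0$, then $E[\varphi\mid\mathbf B_k,\mathbf R]=0$.
2. Let $\varphi$ be a statistic of $\mathbf W$ and let $\mathbf Z\subseteq\mathbf O$. If $E[\varphi\mid\mathbf C_S,\mathbf Z]=0$, then $E[\varphi\mid\mathbf B_S,\mathbf Z]=0$. If $\varphi$ is also a function of $\mathbf B_S\cup\mathbf Z$, it is therefore zero.

*Proof.* Let $\rho$ be a bounded function of $\mathbf R$, and put $\chi=E[\varphi\rho\mid\mathbf B_k]$. Conditional independence gives $\chi=E[\varphi\rho\mid\mathbf B_k,\mathbf C_k]$. Thus $E[\chi\mid\mathbf C_k]=E[\varphi\rho\mid\mathbf C_k]=0$, and completeness gives $\chi=0$. Since $\rho$ was arbitrary, part 1 follows. For part 2, apply part 1 to each $k\in S$ in turn. ∎

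**Lemma B.3.** In a self-proxying model, let $\mathbf R=\mathbf C_{-ij}\cup\mathbf Z$ with $\mathbf Z\subseteq\mathbf O$. Then $\mathbf C_i$ and $\mathbf C_j$ are linked given $\mathbf R$ if and only if $\mathbf B_i\cap\mathbf B_j\not\subseteq\mathbf R$.

*Proof.* Suppose $W\in(\mathbf B_i\cap\mathbf B_j)\setminus\mathbf R$, and let $g,h$ be its bridges in the two clusters. By (2), both $E[g\mid\mathbf R]$ and $E[h\mid\mathbf R]$ equal $\rho:=E[\psi_W\mid\mathbf R]$.

If $E[g\mid\mathbf R,\mathbf C_j]=\rho$ as well, then (2) gives $E[\psi_W-\rho\mid\mathbf R,\mathbf C_j]=0$. Lemma B.2(1) replaces $\mathbf C_j$ by $\mathbf B_j$, which contains $W$, so $\psi_W=\rho$. Since $W\notin\mathbf R$, Lemma B.1 makes $\psi_W$ constant. This contradiction shows that the clusters are linked.

Conversely, suppose $\mathbf B_i\cap\mathbf B_j\subseteq\mathbf R$. A crossing variable outside $\mathbf B_{-ij}$ lies in $\mathbf B_i\cap\mathbf B_j$ and not in $\mathbf C_{-ij}$, so it lies in $\mathbf Z$. Thus $\mathbf W=\mathbf B_{-ij}\cup\mathbf Z$.

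Let $E[g\mid\mathbf R]=E[h\mid\mathbf R]$. By (2) and Lemma B.2(2), $\bar g=\bar h$. By Lemma B.1, $\bar g$ is a function of $\mathbf B_i\cap\mathbf B_j$, hence of $\mathbf R$. Then (2) gives $E[g\mid\mathbf R,\mathbf C_j]=\bar g=E[g\mid\mathbf R]$, so the clusters are not linked. ∎

*Proof of Theorem 3.2.* The clusters are adjacent exactly when $\mathbf B_i\cap\mathbf B_j$ contains a latent variable or a variable of $\mathbf C_i\cup\mathbf C_j$. Apply Lemma B.3 with $\mathbf Z=\emptyset$. ∎

*Proof of Theorem 3.3.* We use that $\mathbf B_{-k}=\mathbf W$ for every $k$.

*Part 1.* By (2), $E[g\mid\mathbf C_{-i}]=E[\bar g\mid\mathbf C_{-i}]$. By Lemma B.2(2), this vanishes exactly when $\bar g=0$.

*Part 2.* The edge is present exactly when $\mathbf O_i\cap\mathbf B_j\ne\emptyset$. If $Z$ lies in this set, its bridge $h$ in $\mathbf C_j$ satisfies $E[h\mid\mathbf C_{-j}]=\psi_Z(Z)$.

Conversely, let $E[h\mid\mathbf C_{-j}]=\varphi(\mathbf O_i)$ be non-constant. Then $E[\bar h-\varphi\mid\mathbf C_{-j}]=0$, so $\bar h=\varphi$ by Lemma B.2(2). By Lemma B.1, $\varphi$ is a function of $\mathbf O_i\cap\mathbf B_j$, which is therefore nonempty.

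*Part 3.* Apply Lemma B.3 with $\mathbf Z=\mathbf O_i\cup\mathbf O_j$. The crossing variables outside $\mathbf R$ are then exactly the latent ones.

By part 1, $P$ determines the null statistics and hence $\mathcal U_i$. Under coordinate rigidity, $\mathbf O_i$ is the set of $\mathcal U_i$-measurable variables of $\mathbf C_i$. Parts 2 and 3 then determine every edge from $P$. ∎

*Proof of Corollary 3.4.* An injective Borel map between standard Borel spaces has a Borel inverse on its image. The observation of cluster $i$ therefore generates $\sigma(\mathbf C_i)$. Theorem 3.2 and Theorem 3.3(1) refer only to these σ-algebras. Parts 2 and 3 of Theorem 3.3 refer also to $\sigma(\mathbf O_i)$, which equals $\mathcal U_i$ under rigidity. ∎

### B.2 Finite-valued boundaries

Suppose the crossing variables are finite-valued. For a boundary value $\mathbf b=(\mathbf a,\mathbf o)$, define

$$e_{i,\mathbf b}(\mathbf c_i)=1\{\mathbf o_i=\mathbf o\}\,f_i(\mathbf c_i\mid\mathbf a),\qquad\mathcal T_i=\operatorname{span}_{\mathbf b}\{e_{i,\mathbf b}\}.$$

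For a value $\mathbf w$ of $\mathbf W$, let $e_{i,\mathbf w}$ denote $e_{i,\mathbf b}$ with $\mathbf b$ the restriction of $\mathbf w$ to $\mathbf B_i$. The observed density is

$$p_{\mathbf V}=\sum_{\mathbf w}p(\mathbf l)\;e_{1,\mathbf w}\otimes\cdots\otimes e_{n,\mathbf w}.\tag{3}$$

**Lemma B.4.**

1. $\mathbf C_i$ is complete if and only if the $e_{i,\mathbf b}$ are linearly independent. In that case every function of $\mathbf B_i$ equals $\bar g$ for some bounded $g$.
2. An event $F$ is stable if and only if $1_F\mathcal T_i\subseteq\mathcal T_i$ (compare [11]).
3. The functions $\int p_{\mathbf V}\,\rho\,d\mathbf c_{-i}$, for bounded $\rho(\mathbf c_{-i})$, form a subspace of $\mathcal T_i$. It equals $\mathcal T_i$ if all clusters are complete.

*Proof.* The function $E[\varphi\mid\mathbf C_i]$ is a positive function times $\sum_{\mathbf b}\varphi(\mathbf b)P(\mathbf b)\,e_{i,\mathbf b}/q_i(\mathbf o\mid\mathbf a)$. This gives the equivalence in part 1. Linearly independent integrable functions have bounded dual functions, and $\bar g(\mathbf b)=\int g\,e_{i,\mathbf b}/q_i(\mathbf o\mid\mathbf a)$. This completes part 1.

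The null statistics form the common kernel of the finitely many functionals $g\mapsto\int g\,e_{i,\mathbf b}$. A functional vanishes on that kernel exactly when it lies in their span, which gives part 2.

The inclusion in part 3 follows from (3). If all clusters are complete, take $\rho$ to be the product over $k\ne i$ of the functions dual to $e_{k,\mathbf w}$. Since $\mathbf B_{-i}=\mathbf W$, the integral is $p(\mathbf l)\,e_{i,\mathbf w}$. ∎

*Proof of Corollary 3.5.* Lemma B.4 gives $\|\mathbf B_i\|=\dim\mathcal T_i\le\dim\mathcal T_i'\le\|\mathbf B_i'\|$. Equality for all $i$ makes the second model self-proxying. By Theorem 3.3(1), the two models then have the same $\mathcal U_i$, so $\sigma(\mathbf O_i')\subseteq\mathcal U_i=\sigma(\mathbf O_i)$. Hence $\|\mathbf O_i'\|\le\|\mathbf O_i\|$, which is equivalent to $\|\mathbf A_i\|\le\|\mathbf A_i'\|$. Equality for all $i$ makes the second model rigid, and Theorem 3.3 applies. ∎

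### B.3 Proof of Theorem 2.5

We fix a cluster and omit its index. For an event $F$, let $F_{\mathbf o}$ be its section at the output value $\mathbf o$. Rigidity means that, for stable $F$, almost every section is null or has null complement.

**(a)** The model is self-proxying by Lemma B.4(1). If $F$ is stable, then by Lemma B.4(2) the function $1_{F_{\mathbf o}}\,t(\cdot\mid\mathbf a,\mathbf o)$ agrees almost everywhere with an analytic function. That function is either identically zero or nonzero almost everywhere. Since $t>0$, rigidity follows.

**(b)** A linear change of $\mathbf Y$ preserves the hypotheses, so take $\Psi=I$.

*Completeness.* Let $E[\varphi\mid\mathbf C]=0$. For almost every $\mathbf o$, push the finite signed measure $\varphi(\mathbf a,\mathbf o)p(\mathbf a,\mathbf o)\,d\mathbf a$ forward by $m(\cdot,\mathbf o)$. Its Gaussian convolution vanishes, so its Fourier transform vanishes. Since $m(\cdot,\mathbf o)$ is injective, $\varphi=0$.

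*Bridges.* Each input is a polynomial in $(m(\mathbf B),\mathbf O)$. Replace each monomial in $m(\mathbf B)$ by the corresponding Hermite polynomial in $\mathbf Y$. The result is an integrable bridge with $\psi_W=W$. An output is its own bridge.

*Rigidity.* Let $\Theta_{\mathbf o}$ be the image of $m(\cdot,\mathbf o)$, and let $\Theta^{\mathbb C}_{\mathbf o}$ be its image over complex arguments. Let $Q$ range over the components of the polynomial map

$$\theta\mapsto\theta-m(R(\theta,\mathbf o),\mathbf o).$$

Their common real and complex zero sets are $\Theta_{\mathbf o}$ and $\Theta^{\mathbb C}_{\mathbf o}$. For a smooth compactly supported $\chi$ and an integer $K$, put

$$g=1\{\|\mathbf o\|\le K\}\;e^{\|\mathbf y\|^2/2}\,Q(-\partial)\chi(\mathbf y).$$

This statistic is bounded. Integration by parts shows that $\bar g$ is a multiple of $Q(m(\mathbf B))$, so $g$ is null.

Let $F$ be stable. Apply stability with a countable dense set of functions $\chi$, and use continuity in $\mathbf a$. For almost every $\mathbf o$, we obtain

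$$\int 1_{F_{\mathbf o}}(\mathbf y)\,e^{\theta\cdot\mathbf y}\,Q(-\partial)\chi(\mathbf y)\,d\mathbf y=0\qquad\text{for all }\theta\in\Theta_{\mathbf o},\ Q,\ \chi.$$

Thus $Q(\theta+\partial)1_{F_{\mathbf o}}=0$ as a distribution. Every $\xi$ in the support of the Fourier transform of $1_{F_{\mathbf o}}$ therefore satisfies $Q(m(\mathbf a,\mathbf o)+\mathrm i\xi)=0$ for all $Q$ and all real $\mathbf a$.

These polynomial identities extend to complex $\mathbf a$, so $\Theta^{\mathbb C}_{\mathbf o}+\mathrm i\xi\subseteq\Theta^{\mathbb C}_{\mathbf o}$. For $\theta\in\Theta_{\mathbf o}$, the polynomial $z\mapsto Q(\theta+z\xi)$ then vanishes on $\mathrm i\mathbb N$, and hence identically. So $\Theta_{\mathbf o}+\mathbb R\xi=\Theta_{\mathbf o}$, and the hypothesis forces $\xi=0$. A bounded function whose Fourier transform is supported at zero is constant. This proves rigidity.

**(c)** Fix $\mathbf o$, and let $K$ be the matrix with entries $K_{\mathbf y,\mathbf a}=f(\mathbf o,\mathbf y\mid\mathbf a)$. Consider the linear map

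$$(\varphi,N)\mapsto\operatorname{diag}(\varphi)K-KN.$$

Its kernel contains $(\mathbf 1,I)$. Suppose the kernel is one-dimensional. Taking $\varphi=0$ shows that $K$ has independent columns. By Lemma B.4(2), the indicator $1_{F_{\mathbf o}}$ is constant for every stable $F$. It therefore suffices to prove one-dimensionality for every $\mathbf o$.

This is the non-vanishing of some minor, which is a polynomial in the table entries. We need only one choice of tables where it holds, and zero entries are allowed.

Choose a surjection $\tau_W$ from the states of $Y_W$ onto those of $W$. When $S_W$ is in its first state, let $Y_W$ be uniform on $\tau_W^{-1}(W)$. Otherwise let $Y_W$ be uniform on all its states. Let every other variable of the cluster be uniform regardless of its parents.

All rows of $K$ are then nonzero. They include a multiple of each unit vector, obtained by putting every $S_W$ in its first state. They also include a constant row, obtained by putting no $S_W$ there.

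For $(\varphi,N)$ in the kernel, row $\mathbf y$ of $K$ is a left eigenvector of $N$ with eigenvalue $\varphi(\mathbf y)$. The unit rows make $N$ diagonal, and the constant row makes it scalar. Hence $(\varphi,N)$ is a multiple of $(\mathbf 1,I)$.

**(d)** If $M$ has full column rank, the first assertion of (b) applies, with linear bridges. Let $V$ be an interior variable and $e_V$ its coordinate vector. By (G), there is $c$ with $c^\top M=0$ and $c^\top\Psi e_V\ne0$.

The statistic $g=c^\top(\mathbf Y-D\mathbf O)$ is null, and $\operatorname{Cov}(V,g)=c^\top\Psi e_V\ne0$. By joint normality, $E[1\{V>0\}\,g]\ne0$. So $\{V>0\}$ is not stable, which proves coordinate rigidity.

Condition (G) says that $\Psi^{-1}M$ has independent columns whose span contains no $e_V$. This is the non-vanishing of finitely many rational functions of the parameters, so again one example suffices.

Use unit noise variances. Put coefficient one on the edges $W\to Y_W$ and $S_W\to Y_W$, and zero on all other edges into variables of the cluster. Column $W$ of $\Psi^{-1}M$ is then $e_{Y_W}-e_{S_W}$. These columns are independent, and each has coordinate sum zero, so their span contains no $e_V$. ∎

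### B.4 Proof of Theorem 4.1

We first show that

$$r(S\mid\mathbf Z)=\big|(\mathbf B_S\cap\mathbf B_{-S})\setminus\mathbf Z\big|\qquad\text{for }\mathbf Z\subseteq\mathbf O.\tag{4}$$

Let $\mathbf D=(\mathbf B_S\cap\mathbf B_{-S})\setminus\mathbf Z$. By (1), the sets $\mathbf C_S\cup\mathbf B_S$ and $\mathbf C_{-S}\cup\mathbf B_{-S}$ are independent given their intersection $\mathbf B_S\cap\mathbf B_{-S}$. They remain so given $\mathbf Z$ as well. Therefore

$$\operatorname{Cov}(\mathbf C_S,\mathbf C_{-S}\mid\mathbf Z)=\operatorname{Cov}(\mathbf C_S,\mathbf D\mid\mathbf Z)\operatorname{Cov}(\mathbf D\mid\mathbf Z)^{-1}\operatorname{Cov}(\mathbf D,\mathbf C_{-S}\mid\mathbf Z).$$

Suppose the first factor annihilates $\lambda$. Then $\lambda^\top(\mathbf D-E[\mathbf D\mid\mathbf Z])$ has mean zero given $(\mathbf C_S,\mathbf Z)$, and Lemma B.2(2) gives $\lambda=0$. So the first factor has full column rank. By symmetry the last has full row rank, which proves (4).

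By (4), $r(i)=|\mathbf B_i|$, and $r(i\mid V)=|\mathbf B_i|-1$ for an output $V$ of $\mathbf C_i$.

Now let $V\in\mathbf Y_i$. Write $E[\mathbf C_{-i}\mid\mathbf B_i]=\Gamma\mathbf B_i$, where $\Gamma$ has full column rank by the argument above. Then

$$\operatorname{Cov}(\mathbf C_i,\mathbf C_{-i}\mid V)=\operatorname{Cov}(\mathbf C_i,\mathbf B_i\mid V)\,\Gamma^\top.$$

So $r(i\mid V)$ is the rank of the coefficient matrix of $\mathbf B_i$ in $E[\mathbf C_i\mid\mathbf B_i,V]$. The output rows of this matrix are $(0\ \ I)$. In the interior rows, the coefficient of $\mathbf A_i$ is

$$\Big(I-\frac{\Psi_ie_Ve_V^\top}{e_V^\top\Psi_ie_V}\Big)M_i.$$

The left factor has kernel $\operatorname{span}(\Psi_ie_V)$, so the product has full column rank by (G). Hence $r(i\mid V)=|\mathbf B_i|$, and step 1 finds exactly the outputs.

By (4), step 2 detects exactly the outputs in $\mathbf B_j$. In step 3, $r(i\mid\mathbf O)$ counts the latents in $\mathbf B_i$, while $r(\{i,j\}\mid\mathbf O)$ counts those in $\mathbf B_i\cup\mathbf B_j$ that also lie in a third boundary. The inequality is strict exactly when a latent lies in $\mathbf B_i\cap\mathbf B_j$.

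Finally, $r(S\mid\mathbf Z)+|\mathbf Z|$ is the rank of the submatrix of $\Sigma$ with rows $\mathbf C_S\cup\mathbf Z$ and columns $\mathbf C_{-S}\cup\mathbf Z$. By Weyl's inequality, thresholding gives every rank correctly if $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}<\gamma/2$. For $\epsilon\le1$, a Gaussian sample of size $O((|\mathbf V|+\log(1/\delta))/\epsilon^2)$ gives $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\le\epsilon\|\Sigma\|_{\mathrm{op}}$ with probability at least $1-\delta$ [21, Section 4.7]. Take $\epsilon=\gamma/(3\|\Sigma\|_{\mathrm{op}})$. ∎

### B.5 Proof of Theorem 5.2

By Theorem 3.3, $P$ determines the outputs and the C-DAG. Fix $i\in S$, and call $j\ne i$ a *non-child* if there is no edge $\mathbf C_i\to\mathbf C_j$. For such $j$ we have $\mathbf B_i\cap\mathbf B_j\subseteq\mathbf A_i$.

If $\mathbf C_i$ is resolved, each of its inputs lies in the boundary of a non-child. For an observed input, its own cluster serves, by admissibility.

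In each class we define a space $\mathcal K_i$ from the model and a space $\hat{\mathcal K}_i$ from $P$. We show three things:

- $\hat{\mathcal K}_i\subseteq\mathcal K_i$ in every model of the class;
- equality holds if $\mathbf C_i$ is resolved;
- $P$ determines $\dim\mathcal K_i$.

Equality in one model thus gives equality in all models of the class with the same $P$. We then compute the effect from $P$ and the spaces $\mathcal K_i$.

**Class 1.** Let $\mathcal K_i=\operatorname{span}_{\mathbf a}\{f_i(\cdot\mid\mathbf a)\}$. By Lemma B.4, $P$ determines $\mathcal T_i$, and hence $\dim\mathcal K_i=\dim\mathcal T_i/\|\mathbf O_i\|$.

Call a linear map $T$ on $\mathcal T_i$ *transferable to $j$* if applying $T$ to factor $i$ of (3) gives the same tensor as applying some linear map $T'$ on $\mathcal T_j$ to factor $j$. Moving operators between factors is a device from injective tensor networks [17]. Let $\hat{\mathcal K}_i$ be the smallest subspace that contains the marginal density $p_i$ of $\mathbf C_i$ and is invariant under all maps transferable to non-children.

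*Inclusion.* Admissibility gives $p_i=\sum_{\mathbf a}P(\mathbf a)f_i(\cdot\mid\mathbf a)\in\mathcal K_i$. Let $T$ be transferable to a non-child $j$. Write $\mathbf w=(\alpha,\beta)$, where $\beta$ is the value of $\mathbf B_{-ij}$, and write $\pi(\alpha,\beta)$ for $p(\mathbf l)$.

Integrating the factors other than $i$ and $j$ against dual functions fixes $\beta$. Taking the coefficient of $e_{j,(\alpha,\beta)}$ in factor $j$ then gives

$$Te_{i,(\alpha,\beta)}=\sum_{\alpha'}\frac{\pi(\alpha',\beta)}{\pi(\alpha,\beta)}\;T'_{(\alpha,\beta),(\alpha',\beta)}\;e_{i,(\alpha',\beta)}.$$

The variables $\mathbf O_i$ are observed and lie outside $\mathbf B_j$. Their value is therefore part of $\beta$, and the coefficients do not depend on it. Summing over this value shows that $Tf_i(\cdot\mid\mathbf a)\in\mathcal K_i$. Hence $\hat{\mathcal K}_i\subseteq\mathcal K_i$.

*Equality.* If an input $W$ lies in $\mathbf B_j$, the projection onto the span of those $e_{i,\mathbf b}$ with a given value of $W$ is transferable to $j$. For a resolved cluster, apply one such projection for each input to $p_i$. The result is $P(\mathbf a)f_i(\cdot\mid\mathbf a)$, and $P(\mathbf a)>0$.

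*The effect.* Let $\mathbf o_S$ be the outputs specified by $\mathbf c_S$. For each $i\in S$, choose a bounded $g_i$ that vanishes outside $\{\mathbf O_i=\mathbf o_i\}$ and satisfies $\int g_i\kappa=\int\kappa$ for all $\kappa\in\mathcal K_i$. Such a function exists by linear independence. Any such choice has $\int g_i\,e_{i,(\mathbf a,\mathbf o)}=1\{\mathbf o=\mathbf o_i\}$. By (3),

$$\int p_{\mathbf V}\prod_{i\in S}g_i\;d\mathbf c_S=\sum_{\mathbf l}p(\mathbf l)\prod_{k\notin S}f_k(\mathbf c_k\mid\mathbf a_k)\Big|_{\mathbf O_S=\mathbf o_S}.$$

The right side is the truncated factorization of $P(\mathbf c_{-S}\mid do(\mathbf c_S))$.

**Class 2.** Write $\mathbf C_k=\Lambda_k\mathbf A_k+\varepsilon_k$, where the vectors $\varepsilon_k$ and the crossing latents are mutually independent. Let $\Omega=\operatorname{Cov}(\varepsilon_i)$. Splitting rows into interior and outputs gives

$$M_i=\Lambda_{i,\mathbf Y}-\Omega_{\mathbf{YO}}\Omega_{\mathbf{OO}}^{-1}\Lambda_{i,\mathbf O}.$$

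Since $M_i$ has full column rank, so does the matrix $(\Lambda_i\ \ \Omega_{\cdot\mathbf O})$. Let $\mathcal K_i$ be the column space of $\Lambda_i$. Its dimension is $|\mathbf A_i|=r(i)-|\mathbf O_i|$.

Let $\hat{\mathcal K}_i$ be the span of the vectors $\operatorname{Cov}(\mathbf C_i,h)$. Here $h$ ranges over the linear statistics of non-children $\mathbf C_j$ for which some linear statistic $g$ of $\mathbf C_i$ has $E[g-h\mid\mathbf C_{-ij}]=0$.

*Inclusion.* For such a pair, (2) and Lemma B.2(2) give $E[\bar g-\bar h\mid\mathbf B_{-ij}]=0$. Put $\mathbf H=\mathbf W\setminus\mathbf B_{-ij}$, a subset of $\mathbf B_i\cap\mathbf B_j$. Then $\bar g-\bar h$ is a linear function of $\mathbf H-E[\mathbf H\mid\mathbf B_{-ij}]$.

It is therefore a directional derivative, along the $\mathbf H$-coordinates, of the Gaussian log-density $\log p(\mathbf l)+\sum_k\log q_k$ of $\mathbf W$. Only three terms contribute:

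$$\bar g-\bar h=s_0+s_i+s_j.$$

Here $s_0$ comes from $\log p(\mathbf l)$ and is linear in $\mathbf H$. The term $s_k$ comes from $\log q_k$ and is linear in $\mathbf O_k-\Lambda_{k,\mathbf O}\mathbf A_k$, which is a subvector of $\varepsilon_k$.

The variable $\bar h+s_j=\bar g-s_0-s_i$ is a function of $\mathbf B_j$ and also of $\mathbf B_i$. By Lemma B.1 it is a function of $\mathbf A_i$. Both $s_j$ and $h-\bar h$ are functions of $\varepsilon_j$. So $h$ is a function of $(\mathbf A_i,\varepsilon_j)$, which is independent of $\varepsilon_i$ by admissibility. Hence $\operatorname{Cov}(\mathbf C_i,h)=\Lambda_i\operatorname{Cov}(\mathbf A_i,h)\in\mathcal K_i$.

*Equality.* If an input $W$ lies in the boundary of a non-child, its linear bridges contribute the vector $\Lambda_i\operatorname{Cov}(\mathbf A_i,W)$. For a resolved cluster these vectors span $\mathcal K_i$, because $\operatorname{Cov}(\mathbf A_i)$ is nonsingular.

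*The effect.* Let the rows of $N_i$ span the annihilator of $\mathcal K_i$, and put $\mathbf J_i=N_i\mathbf C_i=N_i\varepsilon_i$. The matrix $\operatorname{Cov}(\mathbf O_i,\mathbf J_i)=\Omega_{\mathbf O\cdot}N_i^\top$ has full row rank, because $(\Lambda_i\ \ \Omega_{\cdot\mathbf O})$ has full column rank. In a topological order of the clusters, $\operatorname{Cov}(\mathbf O_S,\mathbf J_S)$ is block triangular with these diagonal blocks, so it too has full row rank.

Solving the structural equations outside $S$ gives $\mathbf C_{-S}=\Phi\mathbf O_S+\zeta$, where $\zeta$ depends only on $\mathbf L$ and $\varepsilon_{-S}$. Thus $\zeta$ is independent of $\mathbf J_S$, and $\Phi$ is the unique solution of

$$\operatorname{Cov}(\mathbf C_{-S},\mathbf J_S)=\Phi\operatorname{Cov}(\mathbf O_S,\mathbf J_S).$$

The interventional law is that of $\Phi\mathbf o_S+(\mathbf C_{-S}-\Phi\mathbf O_S)$, which $P$ determines. ∎
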